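# THE LONG-RUN ERROR OF VARIANCE-TRIGGERED RESTARTING IN ONLINE INPUT UNCERTAINTY QUANTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ISRR method of Zhou and Liu (2018) tracks a posterior distribution by reweighting and resampling $M$ parameter samples. It runs new simulations only when their variance falls below $\beta$ times the posterior variance. We ask whether this test keeps the error small as data keep arriving. We determine the long-run error and simulation cost up to constant factors, for all $M$ and $\beta$ and for a general class of one-sided covariance tests. The answer depends on the exit exponent $p$ of Brownian motion from a cone attached to the test. The error can be made arbitrarily small if and only if $p\ge2$, and the method matches the efficiency of fresh sampling, up to a constant, if and only if $p>4$. For a scalar parameter $p=1$, so no tuning brings the error below a universal positive constant. The matrix version of the same test is accurate with two parameters and efficient with three or more.

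## 1 INTRODUCTION

When input data arrive in a stream, a credible interval for a simulated performance measure must be revised repeatedly, and simulating afresh each time is expensive. Zhou and Liu (2018) proposed Importance Sampling Resampling with Restarting (ISRR), which reuses old outputs until a variance test rejects the current samples. They proved convergence at each fixed time as the number of samples grows. Their error bound increases with time, and the restarting step is meant to contain that increase. Whether it does so depends on how long a poor set of samples can keep passing the test.

Related analyses do not cover this question. Chopin (2004) showed that resampling a static parameter without restarts makes the asymptotic variance diverge faster. Methods that refresh the samples according to their effective sample size do so at geometrically spaced times (Chopin 2002; Chopin et al. 2013). Del Moral et al. (2012) analyze adaptive resampling times by comparing them with deterministic ones. These results let the sample size grow first, which removes the fluctuations that drive the restarts of ISRR. The two-layer method of Liu and Zhou (2019) does not use the variance test. It is also known that multinomial resampling acts like genetic drift (Koskela et al. 2020) and behaves badly with nearly equal weights (Chopin et al. 2022).

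In this paper we fix the sample size and the threshold, and let time grow. We show that ISRR converges to a Wright–Fisher chain with restarts, and we find the exact order of its error and cost (Theorem 2). To our knowledge, this is the first long-run analysis of the restarting criterion. It shows that the criterion fails for one parameter, and that additional parameters can repair it.

The main step is a two-sided estimate for the time a sample covariance matrix spends in a cone. Such estimates are known for Brownian motion (Burkholder 1977; DeBlassie 1987; Bañuelos and Smits 1997), for random walks (Denisov and Wachtel 2015), and for Markov chains with dominated increments of constant covariance (Denisov and Zhang 2023). Our process is not Markov, and its increments depend on unbounded higher moments of the samples. Like Denisov and Wachtel, we couple it with Brownian motion. We control the higher moments by the frozen-particle change of measure familiar from conditional sequential Monte Carlo (Andrieu et al. 2010).

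## 2 RESTARTING FOR PARAMETRIC INPUT MODELS

Let $\pi_t$ be the posterior density of $\theta\in\mathbb R^d$ after $t$ observations, with mean $\bar\theta_t$ and finite covariance $\Sigma_t$. Let $H(\theta)$ be the performance measure and $G_t$ its c.d.f. under $\pi_t$. The data sequence is fixed, so probabilities refer to the randomness of the algorithm. We assume that $H$ is evaluated exactly, as in Experiments 1.b and 2 of Zhou and Liu (2018).

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius norm. A *one-sided test* is a closed convex cone $K\ne\mathbb S$ that contains all positive semidefinite matrices. For $d=1$ the only choice is $K=[0,\infty)$, which gives the original criterion. For $d>1$ the choices include comparing traces, marginal variances, or whole covariance matrices.

### 2.1 Main Idea and Algorithm

**ISRR with test $K$, sample size $M\ge2$ and threshold $\beta\in(0,1)$**

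- At stage $0$, draw $M$ i.i.d. samples from $\pi_0$ and evaluate $H$ at each.
- At each stage $t\ge1$:
  1. **Importance sampling**: weight the samples in proportion to $\pi_t/\pi_{t-1}$.
  2. **Resampling**: draw $M$ of them independently according to these weights. Let $\hat\Sigma_t$ be the covariance of the resulting empirical distribution.
  3. **Restarting**: if $\hat\Sigma_t-\beta\Sigma_t\notin K$, replace the samples by $M$ i.i.d. draws from $\pi_t$ and evaluate $H$ at each.
  4. **Quantification**: report the $\lceil Mu\rceil$-th smallest value of $H$ as the quantile estimate $\hat q_{t,u}$.

We measure accuracy by the squared coverage error of the reported bounds, averaged over the level:
$$D_t^2=\int_0^1\big(G_t(\hat q_{t,u})-u\big)^2du .$$
The long-run error and the long-run number of evaluations per stage are
$$\mathcal E=\lim_{t\to\infty}E[D_t^2],\qquad \mathcal C=\lim_{t\to\infty}M\,P(\text{restart at }t).$$
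The naive method, which draws $n$ fresh samples at every stage, has $\mathcal C=n$ and $\mathcal E=1/(6n)$. Thus $\mathcal{EC}=1/6$ is the benchmark.

The informal picture is as follows. For large $t$ the weights are nearly equal, and resampling makes $\hat\Sigma_t-\beta\Sigma_t$ diffuse. Each cycle starts near the apex of $K$, and most cycles end quickly. A few wander deep into $K$ and last until the samples have degenerated. The shape of $K$ decides what fraction of time these rare cycles occupy.

### 2.2 Asymptotic Convergence and Error Bounds

Write $\gamma=N(0,I)$ and $\langle\nu,g\rangle=\int g\,d\nu$. We use a Bernstein–von Mises condition and a smoothness condition.

**Assumption 1**

(i) The likelihoods are strictly positive, $\bar\theta_t\to\theta^c$, $\sqrt t(\bar\theta_{t+1}-\bar\theta_t)\to0$, and $t\Sigma_t\to\Sigma$ with $\Sigma$ positive definite. Under $\pi_t$, the law of $A_t(\theta)=\sqrt t\,\Sigma^{-1/2}(\theta-\bar\theta_t)$ converges to $\gamma$ in total variation.

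(ii) $H$ is continuously differentiable near $\theta^c$, and $\nabla H(\theta^c)\neq0$.

Put $K_*=\Sigma^{-1/2}K\Sigma^{-1/2}$ and $\omega(x)=\max\{a:x-aI\in K_*\}$, so that $K_*=\{\omega\ge0\}$. The function $\omega$ is finite, positively homogeneous and superadditive. It satisfies $\omega(x+aI)=\omega(x)+a$ and $\omega(x)\ge-|x|$. In particular, it is concave and 1-Lipschitz.

Unless indicated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $d$ and $K_*$.

Let $W$ be standard Brownian motion in $\mathbb S$. The exit-time asymptotics of DeBlassie (1987) and Bañuelos and Smits (1997), together with scaling, give
$$P\big(\omega(W_s)\ge-a\text{ for all }s\le n\big)\asymp\min\{1,(a^2/n)^{p/2}\},\qquad a,n>0. \tag{1}$$
Here $p=1$ if $d=1$. Otherwise $p>0$ is determined by the condition that $p(p+\dim\mathbb S-2)$ is the first Dirichlet eigenvalue of the spherical section of $K_*$. We call $p$ the *exponent of the test*.

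The *limiting chain* starts from $\nu_0=\gamma$, and $\nu_{k+1}$ is the empirical distribution of $M$ independent draws from $\nu_k$. Let $S_k$ be the covariance of $\nu_k$, and set
$$\tau=\min\{k\ge2:\ \omega(S_k)<\beta\}.$$
Let $e$ be the unit vector along $\Sigma^{1/2}\nabla H(\theta^c)$, and let $\Phi$ be the standard normal c.d.f. Define
$$B_u=\{y:\Phi(e^\top y)\le u\},\qquad D^2(\nu)=\int_0^1(\nu(B_u)-u)^2du .$$

The first theorem reduces the long-run behavior of ISRR to one cycle of this chain.

**Theorem 1** Suppose Assumption 1 holds. The empirical distribution of the stage-$t$ samples, transformed by $A_t$, converges in law to a random measure $\nu_\infty$ satisfying $E F(\nu_\infty)=E\sum_{k=1}^{\tau-1}F(\nu_k)/E[\tau-1]$ for bounded measurable $F$. Moreover,
$$\mathcal E=\frac{E\sum_{k=1}^{\tau-1}D^2(\nu_k)}{E[\tau-1]},\qquad \mathcal C=\frac{M}{E[\tau-1]}. \tag{2}$$

*Proof.* Consider a cycle that begins with fresh samples at stage $t$. For fixed $k$, the affine map $A_{t+k}A_t^{-1}$ tends to the identity, so $\int|\pi_{t+k}-\pi_t|\to0$. Hence the weights in the first $k$ steps tend to $1/M$ in probability. The transformed initial samples and the resampling indices therefore converge jointly to those of the limiting chain.

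Given the indices and the direction of the Gaussian initial sample in $\mathbb R^{Md}$, the variable $\omega(S_k)$ is a fixed multiple of the squared radius. Thus $P(\omega(S_k)=\beta)=0$, and the test outcomes also converge. Consequently the probability $a_t(k)$ of no restart at stages $t+1,\dots,t+k$ tends to $a(k)=P(\tau>k+1)$.

For any weights, all resampled points coincide with probability at least $M^{1-M}$, and this forces a restart. Hence $a_t(k)\le(1-M^{1-M})^k$.

Let $r_t$ be the probability that a cycle begins at $t$. Then $\sum_{k\le t}r_{t-k}a_{t-k}(k)=1$. Any subsequential limit $(r_j^*)_{j\in\mathbb Z}$ of $(r_{t+j})_j$ therefore solves $\sum_kr^*_{j-k}a(k)=1$ for all $j$. Now
$$(1-z)\sum_ka(k)z^k=1-E z^{\tau-1},\qquad P(\tau=2)>0 .$$
So the series has no zero in the closed unit disc, and its reciprocal has summable coefficients. The bounded solution $r^*$ is thus unique, and $r_t\to1/E[\tau-1]$. Conditioning on the last restart and using dominated convergence gives the limit law.

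Finally, let $U_{(1)}\le\dots\le U_{(M)}$ be the values of $G_t\circ H$ at the samples. Direct integration shows that
$$D_t^2=\frac1{12M^2}+\frac1M\sum_i\Big(U_{(i)}-\frac{2i-1}{2M}\Big)^2 .$$
This is also the squared $L^2$ distance between the empirical c.d.f. of these values and the uniform c.d.f. By Assumption 1, $G_t(H(A_t^{-1}y))\to\Phi(e^\top y)$ locally uniformly, which gives the formula for $\mathcal E$. □

The next lemma relates the error accumulated in a cycle to the length of the cycle.

**Lemma 1** For every finite stopping time $\tau\ge2$ of the limiting chain,
$$c\,E\min\{\tau,\tau^2/M\}\le E\sum_{k<\tau}D^2(\nu_k)\le C\,E[\tau^2]/M .$$

*Proof.* Fix $u$. The process $Z_k=\nu_k(B_u)-u$ is a bounded martingale with $Z_0=0$. Its increments $\Delta_k=Z_{k+1}-Z_k$ have conditional variance $v_k/M$, where $v_k=(u+Z_k)(1-u-Z_k)$, and conditional fourth moment at most $M^{-2}$. Put $V_n=\sum_{k<n}v_k/M$. The inequalities of Doob and Rosenthal (Hall and Heyde 1980, Chapter 2) give, for a stopping time $T$,
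$$E\max_{k\le T}Z_k^4\asymp EZ_T^4\asymp EV_T^2+E\sum_{k<T}\Delta_k^4. \tag{3}$$
For $T=\tau$ the right side is at most $CE[\tau^2]/M^2$. Applying Cauchy–Schwarz to $E[\tau\max_{k\le\tau}Z_k^2]$ and integrating over $u$ proves the upper bound.

For the lower bound take $u\in[1/4,3/4]$, so that $v_k\ge1/8-2Z_k^2$. Put
$$R=M^{-1}E\sum_{k<\tau}Z_k^2,\qquad T=\tau\wedge M,\qquad s=T/M .$$
Summing the bound on $v_k$ and multiplying by $s\le1$ gives $Es^2/8\le E[sV_T]+2R$. By Cauchy–Schwarz and (3), $Es^2\le C(EZ_T^4+R)$.

The inequality $(z+\Delta)^4\le z^4+4z^3\Delta+8z^2\Delta^2+3\Delta^4$ gives $EZ_T^4\le8R+3Es/M$. Also $R\ge EZ_1^2/M\ge3/(16M^2)$, so $Es/M\le C(R\,Es^2)^{1/2}$. It follows that $Es^2\le CR$.

Summing the bound on $v_k$ over $T\le k<\tau$ gives
$$\frac{E(\tau-M)_+}{8M}\le E[Z_\tau^2-Z_T^2]+2R\le P(\tau>M)+2R\le Es^2+2R .$$
Since $s^2+(\tau-M)_+/M=\min\{\tau/M,\tau^2/M^2\}$, integration over $u$ completes the proof. □

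We next show that (1) is unaffected by small movements of the boundary.

**Lemma 2** Let $b\ge0$ and let $n\ge1$ be an integer. Put $\psi(s)=\frac12s^{2/3}n^{-1/6}$ and $Q(n)=\min\{1,((1\vee b^2)/n)^{p/2}\}$. Then
$$P\big(\omega(W_k)\ge-b-\psi(k),\ k=2,\dots,n\big)\le CQ(n), \tag{4}$$
$$P\big(\omega(W_k)\ge-b+\psi(k),\ k=1,\dots,n\big)\ge cQ(n). \tag{5}$$

*Proof.* We first prove a continuous-time statement. Let $a>0$, and let $f:[0,n]\to[0,\infty)$ vanish for $s\le a^2$. Suppose that $f(s)\le\varepsilon_j2^{j/2}a$ for $2^ja^2<s\le2^{j+1}a^2$, where $\sum_{j\ge0}\varepsilon_j\le A$. We claim that, with constants depending also on $A$,
$$P\big(\omega(W_s)\ge-a\pm f(s)\text{ for all }s\le n\big)\asymp\min\{1,(a^2/n)^{p/2}\}. \tag{6}$$

By scaling take $a=1$, allowing real $n$. By (1) we may assume $n>1$. Define
$$\Lambda(g)=\log P\big(\omega(W_s)+1+g(s)\ge0\text{ for all }s\le n\big).$$
This functional is increasing. It is also concave, because $\omega$ is concave and Wiener measure is log-concave (Borell 1974). The function $f$ is bounded by a convex combination of $0$ and the functions $f_t=A\sqrt t\,1_{(t,2t]}$, where $t=2^j<n$. It therefore suffices to prove $\Lambda(-f_t)\ge\Lambda(0)-C$. Indeed, this gives $\Lambda(-f)\ge\Lambda(0)-C$, and then $\Lambda(f)\le2\Lambda(0)-\Lambda(-f)\le\Lambda(0)+C$.

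Let $J_v$ be the event that $\omega(W)\ge-1$ on $[0,v]$. By (1), $P(J_{t/4})\asymp P(J_{t/2})\asymp t^{-p/2}$. Given the path up to $t/4$, the variable $\omega(W_{t/2})$ has density at most $C/\sqrt t$, as one sees by integrating first over the increment in direction $I$. Hence, for a small constant $c_0$,
$$P\big(J_{t/2},\ \omega(W_{t/2})+1\ge c_0\sqrt t\big)\ge ct^{-p/2}.$$

Next require that $\omega(W_s-W_{t/2})$ be at least $-c_0\sqrt t$ on $[t/2,t]$ and at least $(A+1)\sqrt t$ on $[t,2t]$. This event has positive probability, which by scaling does not depend on $t$. Finally require that $\omega(W_{2t+s}-W_{2t})\ge-\sqrt t$ for $s\le n$, which has probability at least $c(t/n)^{p/2}$. The three events are independent, and superadditivity gives $e^{\Lambda(-f_t)}\ge cn^{-p/2}$. This proves (6).

For $b\ge1$, inequality (5) follows from (6) with $a=b/2$ and $f(s)=\psi(s)1_{s>a^2}$, since $\psi(s)\le\sqrt s/2$ for $s\le n$. For $b<1$, require $\omega(W_1)\ge2$ and apply the case $b=1$ to the later increments.

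For (4), let $n\ge2$ and write $W$ as its linear interpolation at times $0,2,3,\dots,n$ plus independent Brownian bridges. With probability at least $c$, the bridge ending at $k$ has norm at most $k^{1/3}$ for every $k$. If the event in (4) also occurs, concavity gives
$$\omega(W_s)\ge-b-4-\psi(s)-s^{1/3},\qquad s\le n.$$
Now apply (6) with $a=8(b+4)$ and $f(s)=(\psi(s)+s^{1/3})1_{s>a^2}$. □

The following lemma is the main estimate. From here on $b=(1-\beta)\sqrt{M/2}$ in the definition of $Q$, and $Q(0)=1$.

**Lemma 3** For all $M\ge2$ and $\beta\in(0,1)$:

(a) $P(\tau>n)\le CQ(n)$ for $n\le M$;

(b) $P(\tau>n)\ge cQ(n)$ for $n\le cM$;

(c) $P(\tau>n+12M)\le P(\tau>n)/2$ for $n\ge1$.

*Proof.* For $x\in\mathbb R^d$, let $P^x$ be the law of the chain in which $\nu_0=\gamma$ and $\nu_{k+1}$ is the empirical distribution of $x$ together with $M-1$ independent draws from $\nu_k$. By exchangeability, the following two procedures give the same joint law:

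- draw $\nu_{k+1}$ under $P$, and then draw $x$ from $\nu_{k+1}$;
- draw $x$ from $\nu_k$, and then draw $\nu_{k+1}$ under $P^x$.

Iterating backwards gives, for nonnegative $g$ and $F$,
$$E\big[\langle\nu_n,g\rangle F(\nu_1,\dots,\nu_n)\big]=\int g(x)\,E^x[F(\nu_1,\dots,\nu_n)]\,\gamma(dx). \tag{7}$$

*Step 1: Blocks.* Split time into blocks $(\ell,\ell^+]$, where $\ell\in\{0,1,2,4,\dots\}$ and $\ell^+=1\vee2\ell$. Put $s_\ell=\ell^+/M$. Since $k^{p/2}Q(k)$ is nondecreasing and $Q(1)=1$,
$$\sum_{\text{blocks with }\ell<n}Q(\ell)\,s_\ell^{p/2+1}\le C\frac nMQ(n),\qquad1\le n\le M. \tag{8}$$

Fix an even integer $r\ge3p+6$ and a small constant $\varepsilon>0$. Let $Y_k$ be the vector of the numbers $\langle\nu_k-\gamma,g\rangle$, where $g$ ranges over monomials of degree at most $2r+4$. Let $\sigma$ be the first $k$ such that $|Y_k-Y_\ell|>\varepsilon s_\ell^{1/3}$, where $(\ell,\ell^+]$ is the block containing $k$. Summing over blocks gives
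$$|Y_k|\le C\varepsilon(k/M)^{1/3}\qquad\text{for }k<\sigma. \tag{9}$$

*Step 2: Coupling.* This step applies under both $P$ and $P^x$. We use Theorem 1 of Bonis (2020) in the following form. The normalized sum of $m$ i.i.d. centered vectors with identity covariance can be coupled with a standard Gaussian vector at $L^r$ distance at most $C'm^{-1/2}$. The constant $C'$ depends only on $r$, the dimension, and a bound on the moment of order $r+2$.

Let $N_k=\langle\nu_k,yy^\top\rangle$, and let $\Gamma_k$ be the covariance operator of $yy^\top\in\mathbb S$ under $\nu_k$. We have $\Gamma_0=2\,\mathrm{Id}$. For $k<\sigma\wedge2M$, (9) shows that $\|\Gamma_k-2\,\mathrm{Id}\|\le C|Y_k|\le1$ and that $\langle\nu_k,|y|^{2r+4}\rangle\le C$.

Apply the cited result conditionally at each such step, after normalizing by $\Gamma_k^{-1/2}$. At all other steps use fresh Gaussian variables. On an enlarged space this produces a standard Gaussian walk $W_k$ whose increments are independent of the past $\mathcal F_k$. For $k<\sigma\wedge 2M$, the difference
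$$N_{k+1}-E[N_{k+1}\mid\mathcal F_k]-\sqrt{2/M}\,(W_{k+1}-W_k)$$
has conditional mean zero and conditional $L^r$ norm at most
$$CM^{-1/2}\big(M^{-1/2}+|Y_k|\big)\le CM^{-1/2}\big((k+1)/M\big)^{1/3}.$$

Let $R_k$ be the martingale of partial sums of these differences, stopped at $\sigma\wedge2M$. Let $\sigma'$ be the first $k$ such that $|R_k-R_\ell|>\varepsilon s_\ell^{2/3}$ in the block containing $k$. The inequalities of Burkholder and Doob give, for $\ell<M$,
$$P(\ell<\sigma'\le\ell^+\mid\mathcal F_\ell)\le C\big(s_\ell^{5/6}/s_\ell^{2/3}\big)^r\le Cs_\ell^{p/2+1}. \tag{10}$$

Under $P$, the process $N_k$ has no drift. Under $P^x$, its drift per step is $(xx^\top-N_k)/M$. Before $\sigma$, the accumulated drift is at most $\varepsilon(k/M)^{2/3}$ provided that $k\le n_x=\lfloor cM(1+|x|)^{-6}\rfloor$. Also $|S_k-N_k|\le|Y_k|^2$, and $|R_k|\le C\varepsilon(k/M)^{2/3}$ before $\sigma'$.

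Fixing $\varepsilon$ small enough, we obtain for $k<\sigma\wedge\sigma'$
$$\Big|\sqrt{M/2}\,\big(\omega(S_k)-\beta\big)-b-\omega(W_k)\Big|\le\tfrac12k^{2/3}M^{-1/6}. \tag{11}$$
This holds for $k\le M$ under $P$, and for $k\le n_x$ under $P^x$.

*Step 3: Survival before $\sigma$.* By (11) and (4), $P(\tau\wedge\sigma\wedge\sigma'>n)\le CQ(n)$ for $n\le M$. Apply this at the start of each block and use (10) and (8). We get
$$P(\sigma'\le n\wedge\tau\wedge\sigma)\le C(n/M)Q(n). \tag{12}$$
Hence $P(\tau\wedge\sigma>n)\le CQ(n)$. The same argument works under $P^x$ up to time $n_x$. For all $n\le M$, therefore,
$$P^x(\tau\wedge\sigma>n)\le CQ(n\wedge n_x)\le C(1+|x|)^{3p}Q(n).$$
Inserting this in (7) gives, for every fixed $j$,
$$E\big[\langle\nu_n,1+|y|^j\rangle;\ \tau\wedge\sigma>n\big]\le C_jQ(n). \tag{13}$$

*Step 4: Removing $\sigma$.* Under $P$, each $\langle\nu_k,g\rangle$ is a martingale whose increments are centered means of $M$ conditionally independent terms. Given $\mathcal F_\ell$, every later increment has $r$-th moment at most $CM^{-r/2}\langle\nu_\ell,|g|^r\rangle$. With $j=r(2r+4)$, the inequalities of Burkholder and Doob give
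$$P(\ell<\sigma\le\ell^+\mid\mathcal F_\ell)\le C\big(s_\ell^{1/2}/s_\ell^{1/3}\big)^r\langle\nu_\ell,1+|y|^j\rangle .$$
Combining this with (13) and (8) yields
$$P(\sigma\le n\wedge\tau)\le C(n/M)Q(n). \tag{14}$$
Together with Step 3, this proves (a).

On the event in (5), inequality (11) shows that either $\tau>n$ or $\sigma\wedge\sigma'\le n\wedge\tau$. By (12) and (14), $P(\tau>n)\ge(c-Cn/M)Q(n)$. This proves (b).

*Step 5: Long cycles.* Trace the ancestors of the $M$ samples backwards. If there are $a\ge2$ ancestors, their expected number one step earlier is
$$M\big(1-(1-1/M)^a\big)\le a-\frac{a(a-1)}{3M}.$$
By Jensen's inequality, the reciprocal of their number increases in mean by at least $1/(6M)$ per step. A single ancestor is therefore reached in expected time at most $6M$. So, from any state, all samples coincide after $12M$ steps with probability at least $1/2$. This forces a restart and proves (c). □

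These lemmas determine the long-run error and cost.

**Theorem 2** Suppose Assumption 1 holds, and let $p$ be the exponent of the test. Put $\eta=1-\beta+M^{-1/2}$ and $L=\log(2/\eta)$. Uniformly over $M\ge2$ and $\beta\in(0,1)$, the following orders hold in the sense of $\asymp$.

| Exponent | Error $\mathcal E$ | Cost $\mathcal C$ | Product $\mathcal{EC}$ |
|---|---|---|---|
| $p<2$ | $1$ | $\eta^{-p}$ | $\eta^{-p}$ |
| $p=2$ | $1/L$ | $\eta^{-2}/L$ | $\eta^{-2}/L^2$ |
| $2<p<4$ | $\eta^{p-2}$ | $\eta^{-2}$ | $\eta^{p-4}$ |
| $p=4$ | $\eta^2L$ | $\eta^{-2}$ | $L$ |
| $p>4$ | $\eta^2$ | $\eta^{-2}$ | $1$ |

*Proof.* Since $Q$ is nonincreasing, Lemma 3 gives
$$E\tau\asymp\sum_{k=0}^MQ(k),\qquad E\tau^2\asymp E(\tau\wedge M)^2\asymp\sum_{k=0}^M(k+1)Q(k).$$
By (2) and Lemma 1, $\mathcal C\asymp M/E\tau$ and $\mathcal E\asymp E\tau^2/(M\,E\tau)$. Now $1\vee b^2\asymp M\eta^2$. For $i=1,2$, evaluating the sums gives
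$$E(\tau/M)^i\asymp\begin{cases}\eta^p,&p<2i,\\ \eta^{2i}L,&p=2i,\\ \eta^{2i},&p>2i.\end{cases}$$
The table follows. □

The next corollary can be read from the table.

**Corollary 3** Suppose Assumption 1 holds. Then $\inf_{M,\beta}\mathcal E=0$ if and only if $p\ge2$, and $\sup_{M,\beta}\mathcal{EC}<\infty$ if and only if $p>4$. For $d=1$, the error $\mathcal E$ exceeds a positive constant that does not depend on $M$, $\beta$, $H$ or the input model.

The constants above are not explicit. In the scalar case, a separate calculation shows that the distortion of the samples is large.

**Theorem 4** Suppose Assumption 1 holds with $d=1$, and fix $\beta$. Let $\kappa(\nu)$ be the fourth cumulant of $\nu$. Then
$$\limsup_{M\to\infty}E\kappa(\nu_\infty)\le-\beta(1+\beta),\qquad\liminf_{M\to\infty}\mathcal C\ge\frac{\beta}{1-\beta}.$$

*Proof.* For even $j$, let $m_{j,k}$ be the $j$-th central moment of $\nu_k$. It is at most $\iint|y-z|^j\nu_k(dy)\nu_k(dz)$, whose expectation is multiplied by $1-1/M$ at each step. Hence $\sum_kEm_{j,k}=O(M)$.

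Put $X_k=S_k-\beta$. The formulas for the mean and variance of a sample variance give
$$E[X_{k+1}-X_k\mid\mathcal F_k]=-\frac{S_k}M,\qquad E[X_{k+1}^2-X_k^2\mid\mathcal F_k]=\frac{\kappa(\nu_k)+2\beta S_k}M+O\Big(\frac{m_{4,k}}{M^2}\Big).$$
Also $\sum_kE(X_{k+1}-X_k)^4\le CM^{-2}\sum_kEm_{8,k}=O(1/M)$.

We have $X_1\to1-\beta$ in $L^2$ and $|X_\tau|\le|X_\tau-X_{\tau-1}|+(X_1)_-$, so $X_\tau\to0$ in $L^2$. Optional stopping now gives
$$\frac1ME\sum_{k=1}^{\tau-1}S_k\to1-\beta,\qquad\frac1ME\sum_{k=1}^{\tau-1}\kappa(\nu_k)\to-(1-\beta)(1+\beta).$$
For large $M$ we have $ES_1\ge\beta$, and $S_k\ge\beta$ for $2\le k<\tau$. Thus $\beta E[\tau-1]\le E\sum_{k=1}^{\tau-1}S_k$, and both claims follow from Theorem 1. □

**Remark 1:** Zhou and Liu (2018) leave open the search for better restarting criteria. In the limiting chain, define $\mathcal E$ and $\mathcal C$ by (2) for any integrable stopping time $\tau\ge2$. Lemma 1 and Jensen's inequality, applied to $x^2/(1+x)\le\min\{x,x^2\}$, give $\mathcal E\ge c/(1+\mathcal C)$. So for $\mathcal C\ge1$, no criterion improves on the naive method by more than a constant factor. Restarting every $n$ steps attains this order: $ED^2(\nu_k)\le k/(6M)$, and hence $\mathcal{EC}\le(n+1)/(12n)$.

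**Remark 2:** These results do not contradict the convergence theorems of Zhou and Liu (2018), which fix $t$ and let $M\to\infty$. Corollary 3 shows that the two limits cannot be interchanged for a scalar parameter.

## 3 EXAMPLES

The following examples are evaluated analytically.

**Example 1** Consider the M/M/1 queue of Zhou and Liu (2018), with unknown arrival rate $\theta^c=5$ and service rate $10$. The posteriors are gamma distributions, whose standardized densities converge to the normal density. Almost surely $\bar\theta_t\to5$ and $t\Sigma_t\to25$. Also $\bar\theta_{t+1}-\bar\theta_t=O((1+\xi_{t+1})/t)=o(t^{-1/2})$, where $\xi_{t+1}$ is the new interarrival time. Near $5$ we have $H(\theta)=\theta/(10-\theta)$, so Assumption 1 holds.

The long-run error is therefore bounded away from zero for every tuning. At their threshold $\beta=0.95$, Theorem 4 shows that, as $M\to\infty$, ISRR spends at least $19$ evaluations per observation while the mean fourth cumulant of $\nu_\infty$ is at most $-1.85$. The correct value is $0$, and the uniform distribution on $\{-1,1\}$ has value $-2$.

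**Example 2** A test that compares traces has a half-space as its cone, so $p=1$ in every dimension.

Suppose instead that we restart when any marginal variance is too small. If $\Sigma$ is diagonal, (1) involves $d$ independent scalar Brownian motions, so $p=d$. The dimensions $d=1,\dots,5$ then realize the five rows of Theorem 2. In particular, estimating both rates of the queue from independent data gives an error of order $1/\log(2/\eta)$.

If $d=2$ and $\Sigma$ has correlation $\rho$, the two inward unit normals of $K_*$ have inner product $\rho^2$. The cone is the product of a line and a planar wedge, and $p=\pi/\arccos(-\rho^2)$. Any nonzero correlation thus gives $p<2$, and the error cannot be made small.

**Example 3** Let $K$ be the positive semidefinite cone, so that we restart when the variance is too small in any direction. Then $K_*=K$, and $p$ depends only on $d$.

For $d=2$, $K$ is a circular cone of half-angle $\pi/4$ in $\mathbb R^3$. The zonal harmonics of degrees $2$ and $3$ first vanish at angles $\arccos\sqrt{1/3}>\pi/4$ and $\arccos\sqrt{3/5}<\pi/4$. Strict monotonicity of the first Dirichlet eigenvalue gives $2<p<3$.

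For $d=3$, let $e_1,e_2,e_3$ be the elementary symmetric functions of the eigenvalues. Then $\Delta e_3=-e_1$, $\nabla e_1\cdot\nabla e_3=e_2$ and $|\nabla e_1|^2=3$. Inside $K$ we have $e_2\le e_1^2/3$ and $e_3\le e_1^3/27$, so
$$\Delta\big(e_3e_1^{4/3}\big)\le\Big(-1+\frac89+\frac4{81}\Big)e_1^{7/3}<0 .$$
This positive superharmonic function is homogeneous of degree $13/3$. Barta's inequality bounds the first Dirichlet eigenvalue below by $\inf(-\Delta g/g)$ for any positive smooth $g$. Applied on the spherical section, it gives $p\ge13/3$. For $d>3$ the same bound follows from (1) by considering a $3\times3$ principal submatrix.

The matrix test therefore fails for one parameter, is accurate but inefficient for two, and attains $\mathcal E\asymp1/\mathcal C$ for three or more.

## 4 CONCLUSIONS

The long-run performance of ISRR is determined by the exit exponent of its restarting test. Accuracy requires $p\ge2$, and efficiency comparable to fresh sampling requires $p>4$. The original scalar test meets neither condition, whereas a fixed restarting schedule is both accurate and efficient. While multinomial resampling is performed at every stage, no restarting criterion gains more than a constant factor over fresh sampling in the limiting chain. Our analysis assumes exact performance evaluations and lets time grow first. Noisy evaluations and lower-variance resampling schemes remain to be studied.
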